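\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{question}{Question}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pm}{\mathbb{P}_{mix}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\leftrightarrow}

\title{Two Excluded Values Suffice: One Unlabelled Mixture of Interventions\\ Identifies a Causal Diagram with Confounders and Feedback}
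\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an experiment hits unknown variables in each unit, the data follow a mixture of interventional distributions. Kumar and Sinha showed that the targets in such a mixture are identifiable if the causal network is known and each variable has one value that no intervention sets. We show that a second such value makes it possible to learn the causal diagram itself. For networks with bounded neighbourhoods, and for almost all mechanisms and mixing weights, the mixture alone determines every directed edge and every confounded pair outside a two-cycle. Hidden confounders and feedback loops are allowed. No labels, observational data, parametric form or bound on the number of components is needed. The threshold is exact, since with one excluded value every diagram explains every positive distribution. With fixed margins in the assumptions, the diagram is learned in polynomial time from a number of samples logarithmic in the number of variables. For causal Bayesian networks, one unlabelled knockout per unit already suffices. For these networks we also describe exactly which mechanisms and mixing weights are consistent with a generic mixture.
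\end{abstract}

\section{Introduction}

\textbf{Motivation:} Observations generally determine a causal diagram only up to an equivalence class. The usual remedy is to experiment, and to record which unit received which intervention \cite{Pea09}. That record is often unavailable. A gene editor, for instance, cuts unintended sites that vary from cell to cell. A silent gene may then have been knocked out, or it may be silent for natural reasons.

Kumar and Sinha \cite{KS21} model such data as a mixture of perfect interventions. They recover the targets under an \emph{exclusion} assumption: each variable has a value that is never set by an intervention. Their algorithm takes the graph and the observational distribution as inputs. They ask what can be done with limited access to the network, and with hidden confounders. Since experiments are often run in order to find the network, we study the extreme form of their question.

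\begin{question}\label{q:main}
Can the causal diagram be identified from an unknown mixture of interventions and nothing else?
\end{question}

\textbf{Our Contributions:} The answer depends on the number of excluded values per variable.

\begin{center}
\begin{tabular}{cl}
Excluded values & What the mixture determines\\ \hline
0 & in general not the targets, even if the network is known \cite{KS21}\\
1 & the targets if the network is known \cite{KS21}, but no edge if it is not (Example \ref{ex:one})\\
2 & generically the diagram, with no other data (Theorem \ref{thm:main})
\end{tabular}
\end{center}

First, we prove the last line for networks with bounded neighbourhoods, allowing both hidden confounders and feedback. Second, we give an algorithm whose sample size is logarithmic in the number $n$ of variables and does not depend on the number of components, which may be exponential in $n$. Third, for causal Bayesian networks we orient every edge under a much weaker condition on the mixture (Theorem \ref{thm:dag}). Fourth, for these networks we find the exact ambiguity that remains in the mechanisms and weights (Theorem \ref{thm:mech}).

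The proof never assigns a unit to a component. An excluded value certifies that a variable was not hit. If the variables surrounding a region show excluded values, then distant variables carry information about the region only through the hits inside it. Signed reweighting by the distant variables therefore produces every linear combination of the region's interventional distributions. Among these we can recognise, by their support, the combinations in which all neighbours of a given pair are knocked out. Two excluded values then leave an odds ratio on which the edge between the pair can be tested.

\textbf{Related Prior Work:} The closest result is by Kumar, Shiragur and Uhler \cite{KSU24}. They identify the interventional equivalence class from a mixture of a fixed number of single-node interventions. Their model is linear Gaussian, acyclic and unconfounded, and they use an observational sample. Mazaheri, Gordon, Rabani and Schulman \cite{MGRS} use rank tests on discrete mixtures, with more general changes between components than ours. They need a known, small number of components and no other hidden variables, and they obtain the Markov equivalence class. Saeed, Panigrahi and Uhler \cite{SPU20} recover a summary graph from the conditional independences of a mixture. Methods for unknown targets such as \cite{SWU20,JKSB20,MMC20} need a separate data set for each environment. We know of no published nonparametric result that obtains a fully oriented diagram from one unlabelled mixture.

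Several ingredients are borrowed. Triangular evaluation at excluded values is from \cite{KS21}. Dai et al.\ \cite{DNL24} condition on nonzero readings to certify the absence of measurement dropout, and recover an equivalence class. Inverting the dependence between a hidden variable and its proxies, under a rank condition, is the idea of \cite{KP14,MGT18}. Our factorization is that of Tian and Pearl \cite{TP02}, with loops treated in the manner of Forr\'e and Mooij \cite{FM18}. Our test for confounding is an unlabelled version of the do-see test of \cite{KSB17}.

\section{Preliminaries}

\textbf{Notation:} The nodes are $[n]=\{1,\dots,n\}$. Node $i$ carries a variable $X_i$ with values in a finite set $C_i$, and $k=\max_i|C_i|$. For $O\subseteq[n]$ we write $C_O=\prod_{i\in O}C_i$, and $x_O$ is the restriction of $x$ to $O$.

\textbf{Causal Networks:} A \emph{causal network} has a directed graph on $[n]$, with cycles allowed but no self-loops. It also has independent hidden variables $U$, each with finitely many (at least two) values and a set of children in $[n]$. Its \emph{diagram} $\cG$ consists of the directed edges, together with an edge $i\bi j$ whenever $i$ and $j$ share a hidden parent.

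For $H\subseteq[n]$, let $\pa(H)$ be the observed parents of $H$ outside $H$, and let $U_H$ be its hidden parents. Every $H$ that induces a strongly connected subgraph, including every singleton, has a \emph{mechanism}: a conditional distribution $p_H(x_H\mid x_{\pa(H)},u_H)$. For a loop this is its equilibrium law, and we assume nothing about the dynamics behind it. A \emph{causal Bayesian network} (CBN) is the case with no cycles and no hidden variables.

\textbf{Interventions:} A \emph{target} is a vector $t$ with $t_i\in C_i\cup\{*\}$. Node $i$ is \emph{free} if $t_i=*$ and \emph{hit} otherwise. An assignment $x$ \emph{agrees} with $t$ if $x_i=t_i$ at all hit nodes. We write $t\preceq t'$ if $t'_i=t_i$ at all nodes hit by $t$. The interventional distribution is
\[
\PP_t(x)=\one[x\text{ agrees with }t]\;\EE_U\prod_{H}p_H(x_H\mid x_{\pa(H)},U_H),
\]
where $H$ runs over the strongly connected components of the subgraph induced by the free nodes. These components are ordered acyclically, so $\PP_t$ is a probability distribution. For a CBN this is the usual $do()$ operator.

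\textbf{Modules:} Partition $[n]$ as finely as possible so that nodes sharing a hidden parent or a directed cycle stay together. Call the parts \emph{modules}, and call $D^+=D\cup\pa(D)$ the \emph{scope} of a module $D$. Each set $H$ above lies in one module, and different modules have independent hidden parents. Grouping factors by module gives
\begin{equation}\label{eq:factor}
\PP_t(x)=\prod_D F_{D,t_D}(x_{D^+}).
\end{equation}
Each factor lies in $[0,1]$. If $t$ hits all of $D$, the factor is $\one[x_D=t_D]$.

The \emph{neighbourhood} $\nb(O)$ is the union of the scopes that meet $O$. The network is \emph{$\Delta$-local} if $|\nb(i)|\le\Delta$ for all $i$. In a CBN the modules are singletons, and $\nb(i)$ is $i$ together with its Markov blanket.

\section{Problem Formulation and Main Theorem}

\begin{definition}[Mixture of Interventions]
Let $T$ be a random target with law $\pi$. The mixture it generates on a causal network is $\Pm=\sum_t\pi(t)\PP_t$.
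\end{definition}

We see samples from $\Pm$ and never see $T$. Some sparsity is needed, because a complete acyclic graph generates any positive distribution with no interventions at all.

\begin{assumption}[Positivity and Locality]\label{as:pos}
All mechanisms are strictly positive, and the network is $\Delta$-local.
\end{assumption}

Under this assumption $F_{D,t_D}(x)>0$ exactly when $x_D$ agrees with $t_D$. The next example shows that one excluded value is not enough.

\begin{example}\label{ex:one}
Suppose that interventions may set $X_i$ to every value except $a_i$. Let $x(t)$ be $t$ with each $*$ replaced by the corresponding $a_i$. Then $t\mapsto x(t)$ is a bijection from the allowed targets to $C_{[n]}$. Take any positive distribution $Q$ and any diagram. As every $p_H$ approaches the point mass at $a_H$, the matrix $(\PP_t(x(t')))_{t,t'}$ approaches the identity. So for mechanisms close enough to that limit, $Q=\sum_t\pi(t)\PP_t$ has a solution with $\pi(t)$ close to $Q(x(t))>0$. Thus every diagram, including the empty one, explains $Q$.
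\end{example}

\begin{assumption}[Double Exclusion]\label{as:excl}
Each $C_i$ is split into known sets $K_i\ne\varnothing$ and $N_i$, with $|N_i|\ge2$, and $T_i\in K_i\cup\{*\}$ always.
\end{assumption}

An example is a gene with levels off, low and high that can only be knocked out. The natural mechanism produces all three levels, so the hits cannot be read from the data. We fix a value $a_i\in N_i$ and a value in $K_i$, which we call $0$. We put $\cT_O=\prod_{i\in O}(K_i\cup\{*\})$. An \emph{explanation} of $\Pm$ is a network and a law $\pi$ that generate it and satisfy Assumptions \ref{as:pos} and \ref{as:excl}.

\begin{example}\label{ex:indep}
On a CBN, let the $T_i$ be independent with $\Pr[T_i=*]>0$. Then $\Pm$ is the observational law of the same graph with mechanisms $\Pr[T_i=*]\,p_i(x_i\mid x_{\pa(i)})+\Pr[T_i=x_i]$. Every Markov equivalent graph explains it with no interventions.
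\end{example}

So the hits must be dependent. For disjoint $O,S,W\subseteq[n]$ define the matrix
\[
\Pi(O,S,W)=\big(\Pr[T_O=\tau,\ T_S=*,\ T_W=\rho]\big)_{\tau\in\cT_O,\ \rho\in\cT_W}.
\]
We write $\Pi(O,S)$ when $W$ consists of all remaining nodes.

\begin{assumption}[Richness]\label{as:rich}
$\Pi(O,S)$ has full row rank for all disjoint $O,S$ with $|O|\le4\Delta$ and $|S|\le8\Delta^2$.
\end{assumption}

Finally, an edge must have some effect. For an ordered pair $(i,j)$, set all other nodes to $0$, and let $\PP^{ij}_{\sigma}$ be the law of $(X_i,X_j)$ under the further target $\sigma\in\cT_{\{i,j\}}$. Define three vectors indexed by $y\in N_j$:
\[
w^0(y)=\PP^{ij}_{(0,*)}(0,y),\qquad w^{\to}(y)=\sum_{x_i}\PP^{ij}_{(*,*)}(x_i,y),\qquad w^{\bi}(y)=\PP^{ij}_{(*,*)}(0,y).
\]
They describe $X_j$ when $X_i$ is set to $0$, left alone, and seen to be $0$.

\begin{assumption}[Visibility]\label{as:vis}
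If $i\to j$, then $w^\to$ is not proportional to $w^0$. If $i\bi j$ and there is no edge $j\to i$, then $w^\bi$ is not proportional to $w^0$.
\end{assumption}

For finite samples we need quantitative forms of these assumptions.

\begin{definition}[Margins]\label{def:margin}
An explanation has \emph{margins} $(\alpha,\beta,\gamma,\ell)$, where $\alpha,\beta,\gamma\in(0,1]$ and $\ell\ge4\Delta$, if the following hold.
\begin{enumerate}
\item Every mechanism satisfies $p_H\ge\alpha^{|H|}$.
\item In each case $e\in\{\to,\bi\}$ of Assumption \ref{as:vis}, $|w^e(a_j)w^0(y)-w^0(a_j)w^e(y)|\ge\beta$ for some $y\in N_j$.
\item For all $O,S$ as in Assumption \ref{as:rich} there is a set $W$ of at most $\ell$ other nodes with this property. For every $S'\supseteq S$ disjoint from $O\cup W$ with $|S'|\le\ell^3$, the matrix $\Pi(O,S',W)$ has a right inverse whose columns have $1$-norm at most $1/\gamma$.
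\end{enumerate}
\end{definition}

\begin{remark}\label{rem:generic}
Visibility holds for almost all parameters of any network. Richness holds for almost all $\pi$ on $\cT_{[n]}$ once $n\ge12\Delta^2+4\Delta\lceil\log_2k\rceil$. A simple model of off-target knockouts has $\ell=4\Delta$ and $\gamma$ independent of $n$. Appendix \ref{app:examples} proves these facts.
\end{remark}

\begin{theorem}\label{thm:main}
Let $\Pm$ have a rich and visible explanation with diagram $\cG$.
\begin{enumerate}
\item Let $\cG'$ be the diagram of any explanation of $\Pm$. Then $\cG'$ contains every directed edge of $\cG$, and every bidirected edge of $\cG$ whose ends do not form a two-cycle in $\cG'$. If the second explanation is also visible, then $\cG$ and $\cG'$ have the same directed edges and the same bidirected edges outside two-cycles.
\item Suppose that the first explanation has known margins $(\alpha,\beta,\gamma,\ell)$. Given
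\[
M=\alpha^{-O(\ell^3)}(\beta\gamma)^{-2}\log(n/\delta)
\]
independent samples from $\Pm$, Algorithm \ref{alg} finds exactly these edges of $\cG$ with probability at least $1-\delta$. It runs in time $n^{O(\ell^3)}M^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exception for two-cycles cannot be removed. If a two-cycle $\{i,j\}$ is a module, then averaging $p_i$, $p_j$ and $p_{\{i,j\}}$ over the hidden variables deletes $i\bi j$ and changes no $\PP_t$.
\end{remark}

\section{Proof of Main Theorem}\label{sec:proof}

We first extract a linear space from $\Pm$, then read the edges from it, and finally make the argument robust to sampling error. The lemmas are proved in Appendix \ref{app:proofs}.

\subsection{The Local Span of the Interventions}

Call a family $(f_\tau)_{\tau\in\cT_O}$ of functions on $C_O$ \emph{triangular} if $f_\tau(x)$ is positive when $x$ agrees with $\tau$ and zero otherwise. As before, $x(\tau)$ is $\tau$ with each $*$ replaced by $a_i$.

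\begin{lemma}\label{lem:tri}
For a triangular family there are numbers $\xi_\tau(x)$, zero unless $x=x(\tau')$ for some $\tau'\preceq\tau$, such that the following hold for every $f=\sum_\tau c_\tau f_\tau$.
\begin{enumerate}
\item $c_\tau=\sum_x\xi_\tau(x)f(x)$. In particular, the family is linearly independent.
\item For $\sigma\in\cT_O$, the function $f$ vanishes at all points not agreeing with $\sigma$ if and only if $c_\tau=0$ for all $\tau\not\succeq\sigma$.
\item If $|O|\le\ell$ and all positive values of the family lie in $[\mu,1]$, then $\sum_x|\xi_\tau(x)|\le(2^\ell/\mu)^{\ell+1}$.
\end{enumerate}
\end{lemma}

For $\tau\in\cT_O$, extend $\tau$ by $*$ and extend $x_O$ by $a$ outside $O$, and put
\[
A_\tau(x_O)=\prod_{D:\,D^+\cap O\ne\varnothing}F_{D,\tau_D}(x_{D^+}),\qquad \cA(O)=\mathrm{span}\{A_\tau:\tau\in\cT_O\}.
\]
This family is triangular, so $\dim\cA(O)=|\cT_O|$. The space $\cA(O)$ is defined by the unknown network. Its observable counterpart, for $S$ disjoint from $O$ and $R=[n]\setminus(O\cup S)$, is
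\[
\cU(O,S)=\mathrm{span}\{x_O\mapsto\Pm(x_O,a_S,x_R)\ :\ x_R\in C_R\}.
\]
We say that $S$ \emph{shields} $O$ if $\nb(O)\subseteq O\cup S$.

\begin{lemma}\label{lem:span}
If $S$ shields $O$, then $\cU(O,S)$ consists of the functions $\sum_\tau c_\tau A_\tau$ with $c$ in the column space of $\Pi(O,S)$. This holds even if the weights $\pi(t)$ are arbitrary real numbers.
\end{lemma}

\subsection{Reading Off the Edges}

Fix a pair $(i,j)$ and a set $B$ of other nodes, and let $O=\{i,j\}\cup B$. For a function $f$ on $C_O$ and $y\in N_j$, put
\[
\Lambda^\to f(y)=\sum_{x_i}f(x_i,y,0_B),\qquad\Lambda^\bi f(y)=f(0,y,0_B).
\]
Let $\cA_0(O)$ be the set of $f\in\cA(O)$ that vanish whenever $x_B\ne0_B$. Neither the two maps nor this support condition depends on the network.

\begin{lemma}\label{lem:pair}
Suppose $O\supseteq\nb(\{i,j\})$, and let $e\in\{\to,\bi\}$.
\begin{enumerate}
\item There is $c>0$ with $\Lambda^eA_{(*,*,0_B)}=c\,w^e$ and $\Lambda^eA_{(0,*,0_B)}=c\,w^0$. If $p_H\ge\alpha^{|H|}$ for all $H$, then $c\ge\alpha^{|\nb(O)|}$.
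\item If there is no edge $i\to j$, then $\Lambda^\to\cA_0(O)$ is the line spanned by $w^0$. If there is neither an edge $i\bi j$ nor an edge $j\to i$, then the same holds for $\Lambda^\bi\cA_0(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part 1]
Use primes for the second explanation. Given $(i,j)$, choose
\[
O=\nb(\{i,j\})\cup\nb'(\{i,j\}),\qquad S=(\nb(O)\cup\nb'(O))\setminus O.
\]
Then $|O|\le4\Delta$, $|S|\le8\Delta^2$, and $S$ shields $O$ in both networks. Richness and Lemma \ref{lem:span} give $\cA(O)=\cU(O,S)\subseteq\cA'(O)$. The dimensions are equal, so
\begin{equation}\label{eq:same}
\cA(O)=\cA'(O),
\end{equation}
and hence $\cA_0(O)=\cA_0'(O)$.

If $i\to j$ is in $\cG$, then visibility and Lemma \ref{lem:pair}(1) give $\dim\Lambda^\to\cA_0(O)\ge2$. By Lemma \ref{lem:pair}(2) for the second network, $i\to j$ is in $\cG'$.

Now let $i\bi j$ be in $\cG$, and suppose that its ends do not form a two-cycle in $\cG'$. Name them so that $j\to i$ is absent from $\cG'$. It is then absent from $\cG$ too, so $\dim\Lambda^\bi\cA_0(O)\ge2$. By Lemma \ref{lem:pair}(2), $i\bi j$ is in $\cG'$.

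The last two paragraphs use only \eqref{eq:same} and visibility. If both explanations are visible, their roles can be exchanged.
\end{proof}

\begin{remark}
The sets $K_i$ can themselves be identified. The indicator of a value $z$ lies in $\cA(\{i\})$ exactly when $z\in K_i$, because any combination involving $A_*$ is nonzero at two excluded values. So two rich explanations with possibly different sets $K_i,K_i'$ have $K_i=K_i'$, provided they share an excluded value $a_i$ at every node. This is automatic when fewer than half of the values of each node can be set.
\end{remark}

\subsection{Finitely Many Samples}

Assume margins $(\alpha,\beta,\gamma,\ell)$, and note that $\alpha\le1/k\le1/3$. Put
\[
\mu=\alpha^{\ell^2},\qquad L=(2^\ell/\mu)^{\ell+1},\qquad L'=k^{\ell+1}L,\qquad\eta=\frac{\mu\beta\gamma\,\alpha^{\ell^3}}{2L},\qquad\varepsilon=\frac{\alpha\eta}{9L'}.
\]
If $|O|\le\ell$ then $|\nb(O)|\le\ell^2$, so the positive values of each $A_\tau$ lie in $[\mu,1]$. For $Z$ disjoint from $O\cup S$ and a function $\varphi$ on $C_Z$, let
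\[
f_\varphi(x_O)=\sum_{x_Z}\Pm(x_O,a_S,x_Z)\,\varphi(x_Z).
\]
This function lies in $\cU(O,S)$. Let $\hat f_\varphi$ be the same sum with empirical frequencies.

\begin{lemma}\label{lem:weights}
Let $S$ shield $O$, with $|O|\le4\Delta$ and $|S|\le8\Delta^2$. There is a set $Z$ with $|O\cup S\cup Z|\le\ell^3$ such that every $A_\tau$ equals $f_\varphi$ for some $\varphi$ on $C_Z$ with $|\varphi|\le L\alpha^{-\ell^3}/\gamma$.
\end{lemma}

The neighbourhoods are unknown. However, the test below is correct whenever its sets are large enough, so alternating quantifiers can stand in for them.

\begin{algo}[DIAGRAM-FROM-MIXTURE]\label{alg}
For a pair $(i,j)$ and $e\in\{\to,\bi\}$, say that $(B,S)$ \emph{passes} if there are $Z$ with $|O\cup S\cup Z|\le\ell^3$, $y\in N_j$ and $\varphi:C_Z\to[-1,1]$ such that
\[
|\hat f_\varphi(x_O)|\le\varepsilon\ \text{ whenever }x_B\ne0_B,\qquad|\Lambda^e\hat f_\varphi(a_j)|\le\varepsilon,\qquad\Lambda^e\hat f_\varphi(y)\ge\eta-\varepsilon.
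\]
For each $Z$ and $y$ this is a linear program. \emph{Accept} $(i,j,e)$ if
\[
\forall B_1\ \exists B_2\ \forall S_1\ \exists S_2:\quad(B_1\cup B_2,\ S_1\cup S_2)\text{ passes}.
\]
Here $B_1,B_2$ avoid $\{i,j\}$ and have size at most $2\Delta-2$. The sets $S_1,S_2$ avoid $O=\{i,j\}\cup B_1\cup B_2$ and have size at most $4\Delta^2$.
\begin{enumerate}
\item For every ordered pair, output $i\to j$ if $(i,j,\to)$ is accepted.
\item For every pair not found to be a two-cycle, name it so that $j\to i$ was not output. Output $i\bi j$ if $(i,j,\bi)$ is accepted.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part 2]
Apply Hoeffding's inequality with accuracy $\varepsilon k^{-\ell^3}$ to every cell of every marginal on at most $\ell^3$ nodes. Since $\varepsilon=\alpha^{O(\ell^3)}\beta\gamma$, a union bound shows that, with the stated $M$, all these marginals have $1$-norm error at most $\varepsilon$ with probability at least $1-\delta$. Assume this event. Then all values of $\hat f_\varphi-f_\varphi$ and of $\Lambda^e(\hat f_\varphi-f_\varphi)$ lie in $[-\varepsilon,\varepsilon]$ whenever $|\varphi|\le1$.

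Call $(B,S)$ \emph{valid} if $O\supseteq\nb(\{i,j\})$ and $S$ shields $O$. We claim that a valid pair passes exactly when the tested edge is present. For $e={\bi}$ we may assume that $j\to i$ is absent, since the case $e={\to}$ will show that Step 1 is correct.

\emph{The edge is present.} Let $f=w^e(a_j)A_{(0,*,0_B)}-w^0(a_j)A_{(*,*,0_B)}$. It vanishes when $x_B\ne0_B$. By Lemma \ref{lem:pair}(1), $\Lambda^ef(a_j)=0$ and $|\Lambda^ef(y)|\ge\mu\beta$ for some $y$. By Lemma \ref{lem:weights}, $f=f_\varphi$ with $|\varphi|\le2L\alpha^{-\ell^3}/\gamma$. Dividing $\varphi$ by this bound, and changing its sign if needed, gives $\Lambda^ef_\varphi(y)\ge\eta$. So the pair passes.

\emph{The edge is absent.} Suppose that $\varphi$ satisfies the first two constraints. Then $f_\varphi$ satisfies them with $2\varepsilon$ in place of $\varepsilon$. By Lemma \ref{lem:span}, $f_\varphi=\sum_\tau c_\tau A_\tau$. Let $g$ be the part of this sum with $\tau_B\ne0_B$. For such $\tau$, all points $x(\tau')$ with $\tau'\preceq\tau$ have $x_B\ne0_B$. Lemma \ref{lem:tri} therefore gives $|c_\tau|\le2\varepsilon L$, and so $|\Lambda^eg|\le2\varepsilon L'$.

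Since $f_\varphi-g\in\cA_0(O)$, Lemma \ref{lem:pair}(2) gives $\Lambda^e(f_\varphi-g)=\kappa w^0$ for some $\kappa$. The entries of $w^0$ lie in $[\alpha,1]$. Evaluating at $a_j$ gives $|\kappa|\le(2\varepsilon+2\varepsilon L')/\alpha$. Hence, for every $y$,
\[
\Lambda^e\hat f_\varphi(y)\le|\kappa|+2\varepsilon L'+\varepsilon\le7\varepsilon L'/\alpha=7\eta/9<\eta-\varepsilon.
\]
So the pair does not pass, and the claim is proved.

If the edge is present, the choices $B_2=\nb(\{i,j\})\setminus\{i,j\}$ and $S_2=\nb(O)\setminus O$ make the pair valid whatever $B_1,S_1$ are. So the edge is accepted. If it is absent, the same choices for $B_1$ and $S_1$ make the pair valid whatever $B_2,S_2$ are. So it is rejected. There are $k\,n^{O(\ell^3)}$ linear programs, each with $k^{O(\ell^3)}$ variables and constraints, which gives the running time.
\end{proof}

\section{Causal Bayesian Networks}

We now return to the setting of \cite{KS21}, where more can be said.

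\subsection{Weak Dependence Between Hits Suffices}

Call node $j$ \emph{coupled} if the rows $*$ and $0$ of $\Pi(\{j\},S)$ are linearly independent for every $S\not\ni j$ with $|S|\le4\Delta$. When $K_j=\{0\}$, this says that $T_j$ is not independent of the remaining hits, given that $S$ is free.

\begin{theorem}\label{thm:dag}
Let $\Pm$ be explained by a CBN with an edge $i\to j$. Suppose that $j$ is coupled, and that $p_j(0\mid x_{\pa(j)})$ is not constant as $x_i$ ranges over $N_i$ with the other parents held at $a$. Then every explanation of $\Pm$ by a CBN contains $i\to j$.
\end{theorem}

\begin{proof}
Use primes for the second explanation. Let $O=\{i,j\}$ and $S=(\nb(O)\cup\nb'(O))\setminus O$, so that $|S\cup\{i\}|\le4\Delta$. Restrict all functions to the points $(x_i,0)$ with $x_i\in N_i$. Only two of the $A_\tau$ are nonzero there, and they satisfy
\[
A_{(*,*)}(x_i,0)=p_j(0\mid x_i,a)\,A_{(*,0)}(x_i,0).
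\]
By hypothesis these two restrictions are linearly independent. Their rows in $\Pi(O,S)$ are the rows $*$ and $0$ of $\Pi(\{j\},S\cup\{i\})$, which are independent too. By Lemma \ref{lem:span}, the restriction of $\cU(O,S)$ has dimension two. If $i$ were not a parent of $j$ in the second network, the same identity for $A'$ would make this dimension at most one.
\end{proof}

\begin{example}
Let each unit receive at most one knockout. Let node $j$ be the one hit with probability $\pi_j>0$, and let $\pi_\varnothing\ge0$ be the probability of no hit. If $n\ge4\Delta+2$, there is a node $l\notin S\cup\{j\}$, and $\Pi(\{j\},S)$ has the columns $(\pi_\varnothing,\pi_j)$ and $(\pi_l,0)$. So every node is coupled. For almost all mechanisms, the true graph is therefore contained in the graph of every CBN explanation.
\end{example}

Appendix \ref{app:eff} shows that if knockouts fail independently at generic rates, then any dependence linking $j$ to more than $4\Delta$ other nodes makes $j$ coupled.

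\subsection{Mechanisms and Mixing Weights}

As in Example \ref{ex:indep}, independent background hits can be moved between $\pi$ and the mechanisms. Also, a value in $K_i$ at a root may always be attributed to a hit. The next theorem shows that the ambiguity extends no further than combinations of these two effects.

The \emph{pattern} $[x]$ of an assignment $x$ is obtained by replacing its excluded values by $*$. Call a CBN \emph{sensitive} if, for all $j$ and $z\in K_j$, the function $p_j(z\mid\cdot)$ is not constant on the parent assignments of any one pattern containing a $*$. Each such pattern has at least two assignments, so almost every CBN is sensitive.

A set is \emph{ancestral} if it contains the parents of all its members. The \emph{core} of $x_{\pa(i)}$ is its restriction to the largest ancestral set $Y\subseteq\pa(i)$ with $x_l\in K_l$ for all $l\in Y$. The core is empty unless some root among the parents takes a value that interventions can set.

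\begin{theorem}\label{thm:mech}
Let $\Pm$ have a rich explanation by a sensitive CBN with mechanisms $p_i$. Let $p_i'$ be positive mechanisms on the same graph. Then $\Pm=\sum_{t\in\cT_{[n]}}\pi'(t)\PP'_t$ for some real weights $\pi'$ if and only if, for every $i$,
\begin{equation}\label{eq:gauge}
p'_i(x_i\mid x_{\pa(i)})=\lambda_i\,p_i(x_i\mid x_{\pa(i)})+\sum_{z\in K_i}b_{iz}\one[x_i=z],
\end{equation}
where $\lambda_i$ and $b_{iz}$ depend only on the core of $x_{\pa(i)}$. The weights $\pi'$ are then unique.
\end{theorem}

\begin{proof}
\emph{Only if.} Fix $i$, and take any $O\supseteq\nb(i)$ with $|O|\le2\Delta$. The argument for \eqref{eq:same} gives $\cA(O)=\cA'(O)$. Let $J$ be the set of children of $i$, and let $O^-=O\setminus(J\cup\{i\})$. Keep the functions that vanish unless $x_J=0_J$, and evaluate them at $x_J=0_J$. By Lemma \ref{lem:tri}(2), the resulting space is spanned by
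\[
h_\sigma\,p_i\quad\text{and}\quad h_\sigma\one[x_i=z]\qquad(\sigma\in\cT_{O^-},\ z\in K_i).
\]
Here $h_\sigma$ is the product of the remaining factors of $A_\tau$. It does not involve $x_i$, and $(h_\sigma)$ is a triangular family on $C_{O^-}$. Let $\cH$ be its span. Summing over $x_i$ shows that the primed network has the same space $\cH$.

Thus, for each $h\in\cH$, the function $h\,p_i'$ is a combination of $p_i$ and the $\one[x_i=z]$ with coefficients in $\cH$. Taking $h$ to be the positive function $h_{(*,\dots,*)}$ gives \eqref{eq:gauge} with coefficients depending on $x_{O^-}$. As functions of $x_i$, the mechanism $p_i$ and these indicators are linearly independent. So the coefficients are unique, they depend only on $x_{\pa(i)}$, and each $\psi\in\{\lambda_i,b_{iz}\}$ satisfies $\psi\cH\subseteq\cH$. By Lemma \ref{lem:tri}(2),
\begin{equation}\label{eq:mult}
\psi h_\sigma=\sum_{\rho\succeq\sigma}c_{\sigma\rho}h_\rho
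\end{equation}
for some constants $c_{\sigma\rho}$. At points of pattern $\sigma$ this reads $\psi=c_{\sigma\sigma}$. So $\psi$ depends only on the pattern of $x_{\pa(i)}$.

Let $\rho$ be a pattern on $\pa(i)$, extended by $*$ elsewhere, whose set of hit nodes is not ancestral. Some hit node $j$ then has a free parent. Let $\sigma$ be $\rho$ with $j$ freed, which does not change the core. Choose $O=\nb(i)\cup\nb(j)$. Acyclicity gives $\pa(j)\subseteq O^-$. At points of pattern $\rho$, dividing \eqref{eq:mult} by $h_\sigma$ gives
\[
\psi(\rho)=\psi(\sigma)+c_{\sigma\rho}\big/p_j(\rho_j\mid x_{\pa(j)}).
\]
By sensitivity the denominator is not constant on these points. Hence $c_{\sigma\rho}=0$ and $\psi(\rho)=\psi(\sigma)$. Repeating this step reduces $\rho$ to its core.

\emph{If.} Let $\mathcal L$ be the span of the $\PP_t$, $t\in\cT_{[n]}$. Let $Y$ be ancestral and $z\in\prod_{l\in Y}K_l$. Then $\one[x_Y=z]\PP_t$ is a constant multiple, possibly zero, of $\PP_{t'}$, where $t'$ equals $z$ on $Y$ and $t$ elsewhere. By M\"obius inversion, every function of a core is a linear combination of such indicators. So multiplication by it preserves $\mathcal L$. Expanding $\PP_t'$ by \eqref{eq:gauge} now shows that $\PP'_t\in\mathcal L$. Both $(\PP_t)$ and $(\PP'_t)$ are triangular, so both are bases of $\mathcal L$. This gives the existence and uniqueness of $\pi'$.
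\end{proof}

For knockouts, the mechanism of a node with no root parent is thus determined up to one number. If $\pi$ has full support, then $\pi'$ is positive for all small perturbations of the form \eqref{eq:gauge}, so the ambiguity is real. The observational distribution removes it, because together with the graph it determines the mechanisms.

\medskip
\textbf{Limitations and Future Directions:} Locality rules out hubs, large confounded groups and long loops. Richness requires that every node is sometimes hit. Variables must be measured without error, and hits must be independent of the hidden confounders. The exponents in Theorem \ref{thm:main} are large, and we have not tested the algorithm on data. Theorem \ref{thm:mech} covers CBNs only, and its analogue with confounders and feedback is open.

\section{Conclusion}

One excluded value per variable lets a known network identify an unknown mixture. We showed that two let an unknown mixture identify the diagram of the network, including hidden confounders and feedback, and that one does not. The information comes from dependence between hits at distant nodes, which takes the place of the missing labels.

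\appendix

\section{Proofs from Section \ref{sec:proof}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:tri}}

Since $a_i\notin K_i$, the point $x(\tau)$ agrees with $\tau'$ exactly when $\tau'\preceq\tau$. Therefore
\[
c_\tau=\frac{1}{f_\tau(x(\tau))}\Big(f(x(\tau))-\sum_{\tau'\prec\tau}c_{\tau'}f_{\tau'}(x(\tau))\Big).
\]
This recursion defines $\xi_\tau$ and proves (1).

If $\tau\not\succeq\sigma$, then no point $x(\tau')$ with $\tau'\preceq\tau$ agrees with $\sigma$. So (1) gives the ``only if'' part of (2). The other direction follows from the supports of the $f_\tau$.

The bracket above has at most $2^\ell$ terms. By induction, $\sum_x|\xi_\tau(x)|\le(2^\ell/\mu)^{r+1}$ when $\tau$ hits $r$ nodes. This proves (3). \qed

\subsection{Proof of Lemma \ref{lem:span}}

A target that hits $S$ contributes nothing at $x_S=a_S$. For the other targets, split the product \eqref{eq:factor} according to whether the scope meets $O$. The scopes that do are contained in $O\cup S$, and their factors multiply to $A_{t_O}(x_O)$. The remaining factors involve neither $x_O$ nor $t_O$. Call their product $G_{t_R}(x_R)$. Then
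\[
\Pm(x_O,a_S,x_R)=\sum_{\rho\in\cT_R}G_\rho(x_R)\sum_{\tau\in\cT_O}\Pi(O,S)_{\tau\rho}\,A_\tau(x_O).
\]
Every node of $R$ lies in a module of the second kind, so $(G_\rho)$ is triangular and hence linearly independent. The vectors $(G_\rho(x_R))_\rho$ therefore span $\mathbb R^{\cT_R}$ as $x_R$ varies. So $\cU(O,S)$ is the span of the inner sums. \qed

\subsection{Proof of Lemma \ref{lem:pair}}

Consider the factors of $A_{(\sigma,0_B)}(x_i,x_j,0_B)$ for $\sigma\in\cT_{\{i,j\}}$. Those whose scope misses $\{i,j\}$ multiply to a constant $c>0$ that does not depend on $\sigma,x_i,x_j$. Under the stated bound each is at least $\alpha^{|D|}$, so $c\ge\alpha^{|\nb(O)|}$.

The other scopes lie in $O$. By \eqref{eq:factor} their factors multiply to $\PP^{ij}_\sigma(x_i,x_j)$, since every further module contributes $1$ when all nodes other than $i,j$ are set to $0$. Thus
\[
A_{(\sigma,0_B)}(x_i,x_j,0_B)=c\,\PP^{ij}_\sigma(x_i,x_j),
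\]
which proves (1).

By Lemma \ref{lem:tri}(2), the functions $A_{(\sigma,0_B)}$ span $\cA_0(O)$. If $\sigma$ hits $j$, both maps send this function to zero, because $y\in N_j$. So let $\sigma_j=*$.

Suppose that $i\to j$ is absent. Then $\{i,j\}$ is not a loop, and $p_j$ does not involve $x_i$. Summing over $x_i$ leaves $\EE_U\,p_j(y\mid0,U_j)=w^0(y)$, whatever $\sigma_i$ is.

Suppose that $i\bi j$ and $j\to i$ are absent. Then $U_i$ and $U_j$ are independent, and $p_i$ does not involve $x_j$. So $\PP^{ij}_{(*,*)}(0,y)=\EE_U[p_i(0\mid0,U_i)]\,w^0(y)$. The case $\sigma_i=0$ gives $w^0$, and every other $\sigma_i\in K_i$ gives zero. \qed

\subsection{Proof of Lemma \ref{lem:weights}}

Take $W$ from Definition \ref{def:margin}. Let $Y=O\cup S\cup\nb(W)$, and let $E$ be the union of the modules that meet $Y$. Put $S'=E\setminus(O\cup W)$ and $Z=\nb(Y)\setminus(O\cup S)$. Since $\Delta\le\ell/4$, we have $|Y|\le\ell+\ell^2/2+\ell^2/4\le\ell^2$ and $|\nb(Y)|\le\ell^3$. The scope of every module in $E$ lies in $\nb(Y)$.

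No scope meets both $O$ and $W$, because $S$ shields $O$. Every scope that meets one of them lies in $Y$. Define
\[
\omega(x)=\one[x_{S'}=a_{S'}]\Big/\prod_{D\subseteq E:\ D^+\cap(O\cup W)=\varnothing}F_{D,*}(x_{D^+}).
\]
This function depends only on coordinates in $\nb(Y)\setminus(O\cup W)$, and $0\le\omega\le\alpha^{-\ell^3}$.

If $t$ hits $S'$, then $\omega\PP_t=0$. Otherwise, writing $A^W$ for the family $A$ of the set $W$,
\[
\omega(x)\PP_t(x)=\one[x_{S'}=a_{S'}]\,A_{t_O}(x_O)\,A^W_{t_W}(x_W)\prod_{D\not\subseteq E}F_{D,t_D}(x_{D^+}).
\]
For fixed $x_E$, the last product sums to $1$ over the coordinates outside $E$. Indeed, by \eqref{eq:factor} it is their law under the target that sets $E$ to $x_E$ and equals $t$ elsewhere. Summing over all coordinates outside $O\cup W$ therefore gives
\[
\sum\omega(x)\Pm(x)=\sum_{\tau,\rho}\Pi(O,S',W)_{\tau\rho}\,A_\tau(x_O)\,A^W_\rho(x_W).
\]
Let $\Pi^+$ be the right inverse from Definition \ref{def:margin}, and let $\xi_\rho$ be given by Lemma \ref{lem:tri} for $(A^W_\rho)$. Then
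\[
\varphi(x_Z)=\omega(a_S,x_Z)\sum_\rho\Pi^+_{\rho\tau}\,\xi_\rho(x_W)
\]
satisfies $f_\varphi=A_\tau$ and $|\varphi|\le\alpha^{-\ell^3}L/\gamma$. \qed

\section{When the Assumptions Hold}\label{app:examples}

\subsection{Generic Mechanisms and Weights}

Each visibility condition asks that some $2\times2$ minor be nonzero. This minor is a polynomial in the parameters of the network, so one example shows that it is nonzero almost everywhere.

\begin{itemize}
\item For $i\to j$ in a two-cycle, $w^\to$ is governed by $p_{\{i,j\}}$ and $w^0$ by $p_j$. These can be chosen separately.
\item For $i\to j$ otherwise, let $p_j$ depend only on whether $x_i=0$, with two laws that are not proportional on $N_j$. Then $w^0$ is one of them, and $w^\to$ is a proper mixture of both.
\item For $i\bi j$, let $p_i$ and $p_j$ depend only on one nonconstant bit of a shared hidden parent. Let $p_i(0)$ vary with the bit, and let the two laws of $X_j$ be non-proportional on $N_j$. Then $w^\bi$ and $w^0$ mix these laws in different ratios.
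\end{itemize}

For richness, let $\ell=4\Delta\lceil\log_2k\rceil$ and let $W$ be any $\ell$ nodes outside $O\cup S$. The bound on $n$ in Remark \ref{rem:generic} allows this. Every matrix $\Pi(O,S',W)$ has at most $k^{4\Delta}\le2^\ell$ rows and at least $2^\ell$ columns. Its entries are sums over disjoint nonempty sets of coordinates of $\pi$. So it has full row rank for almost all $\pi$. This gives condition 3 of Definition \ref{def:margin} for some $\gamma>0$. That condition implies Assumption \ref{as:rich}, because the columns of $\Pi(O,S,W)$ are sums of columns of $\Pi(O,S)$.

\subsection{Off-Target Knockouts}

Let $K_i=\{0\}$. Each guide knocks out two nodes, its intended site and one off-target site, so the guides are the edges of a simple graph $\Gamma$. Each guide acts in a given unit independently with probability $\theta\in(0,1)$. Suppose that all degrees of $\Gamma$ lie in $(16\Delta^2,g]$, and that any two nodes have at most one common neighbour. The graph $\Gamma$ is unknown and need not be related to $\cG$.

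Given $O$ and $S$, choose for each $j\in O$ a neighbour $j'\notin O\cup S$ that is adjacent to no other node of $O$. At most $8\Delta^2+8\Delta\le16\Delta^2$ neighbours are ruled out, so this is possible. Let $W=\{j':j\in O\}$ and $\ell=4\Delta$.

Write $m(Y)$ for the number of edges meeting $Y$. For $Y\subseteq O$ and $Y'\subseteq W$,
\[
\Pr[T_{Y\cup S'\cup Y'}=*]=(1-\theta)^{m(Y\cup S')}\,(1-\theta)^{m(Y'\cup S')-m(S')}\,(1-\theta)^{-|\{j\in Y:\,j'\in Y'\}|}.
\]
Up to row and column scalings, this matrix is a Kronecker power of the invertible matrix
$\left(\begin{smallmatrix}1&1\\1&1/(1-\theta)\end{smallmatrix}\right)$.
The scalings lie between $(1-\theta)^{g(\ell+\ell^3)}$ and $1$. Inclusion--exclusion on rows and columns turns it into $\Pi(O,S',W)$. Hence condition 3 of Definition \ref{def:margin} holds with $\gamma>0$ depending only on $\Delta$, $g$ and $\theta$.

\subsection{Knockouts That Can Fail}\label{app:eff}

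Let $T^0\subseteq[n]$ be an arbitrary random set of attempted knockouts. An attempt on node $l$ fails independently with probability $y_l\in(0,1)$. Call $j$ and $l$ \emph{linked} if no split of $[n]$ into two groups with independent attempts separates them. We show that a node $j$ linked to more than $4\Delta$ other nodes is coupled for almost all $y$.

Given $S$, choose $l\notin S\cup\{j\}$ linked to $j$. Write the generating polynomial of $T^0$ as
\[
\Phi(y)=\EE\prod_{r\in T^0}y_r=h_0+h_1y_j+h_2y_l+h_3y_jy_l,
\]
where $h_0,\dots,h_3$ involve neither $y_j$ nor $y_l$. The probability that a set $Y$ is free is $\Phi$ with the variables outside $Y$ set to $1$. Consider the minor of $\Pi(\{j\},S)$ on the columns ``no other hit'' and ``only $l$ is hit''. By inclusion--exclusion it equals
\[
\pm(1-y_j)(1-y_l)(h_0h_3-h_1h_2).
\]
Suppose that this vanishes identically. We use the standard factorization argument for multilinear polynomials \cite{SV10}. A rank-one matrix over a unique factorization domain is a column times a row, so $\Phi=\Phi_1\Phi_2$ with $\Phi_1$ free of $y_l$ and $\Phi_2$ free of $y_j$. Since $\Phi$ is multilinear, the two factors use disjoint variables. This gives two groups with independent attempts that separate $j$ from $l$, a contradiction. So the minor is nonzero for almost all $y$.

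\end{document}
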